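\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cw}{\boldsymbol{c}}
\newcommand{\Ksr}{\mathcal{K}_{SR,\ell}}
\newcommand{\VolB}{\mathrm{Vol}_{\mathcal{B}_{\ell}}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{The Worst-Case Covering Density of the Sum-Rank Metric with Tall Blocks Is Nearly Linear\\ in the Number of Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word in the sum-rank metric consists of $\ell$ matrices of size $m\times\eta$ over $\Fq$. We ask how far the smallest code of a given covering radius can be from the sphere covering bound. We answer this up to logarithmic factors in $\ell$ for tall blocks, that is, for $m\geq(\lfloor\log_q\ell\rfloor+3)\eta$. Under this assumption the ratio of the two quantities is $O(\ell\log^3 2\ell)$ for every radius, and $O(\ell\log 2\ell)$ if $q>\ell$. The implied constants are absolute, so the bounds do not grow with the block size, the radius or the field. Under the same assumption the ratio is at least $\ell/2$ for the radius $\ell\eta-1$, where we also find the exact minimum cardinality. The codes behind the upper bound are unions of lifted maximum sum-rank distance codes or of products of lifted Gabidulin cosets.
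\end{abstract}

\section{Introduction}
The sum-rank metric, which is used in multishot network coding \cite{NU}, distributed storage and space-time coding \cite{survey}, splits a vector in $\Fqm^n$ into $\ell$ blocks of length $\eta=n/\ell$ and adds their ranks. One block gives the rank metric and $n$ blocks give the Hamming metric. Ott, Liu and Wachter-Zeh \cite{OLW} posed the problem of finding the minimum cardinality $\Ksr(\Fqm^n,\rho)$ of a code with covering radius $\rho$. Since the volume of a ball is known, this amounts to finding the \emph{covering density} $D(\rho)$, the ratio of $\Ksr(\Fqm^n,\rho)$ to the sphere covering bound.

The two extreme metrics behave differently. In the rank metric with $m\geq n+\rho$, Gadouleau and Yan \cite{GY08} lift a maximum rank distance code from a smaller extension degree and obtain density below $4$. In the Hamming metric over large alphabets, Rodemich's bound \cite{Rod} forces a density of order $n$ at radius $n-2$; see also \cite{HHS}. Smaller densities are known for a fixed Hamming radius and growing length \cite{KSV,Liu}.

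For general $\ell$, the lifting was carried over to maximum sum-rank distance (MSRD) codes in \cite[Theorems 8 and 9]{OLW}. When the required MSRD code exists, it gives $q^{(m-\lfloor\rho/\ell\rfloor)(n-\rho)}$ codewords. The density of this code can be exponential in $\ell$. The covering theorem of Stein and Lov\'asz \cite{Stein,Lovasz} gives $D(\rho)\leq 1+\ell\eta m\ln q$, which grows with the block size. Later work treats intersections of balls \cite{OLW2}, constructions from Hamming metric codes \cite{Chen,LCJ}, and $\Fqm$-linear covering codes \cite{BBB}.

In this work we show that for tall blocks the number of blocks alone determines the worst-case density, up to logarithmic factors. Let $\lambda=\lfloor\log_q\ell\rfloor+1$ and assume $m\geq(\lambda+2)\eta$. We prove that
\begin{equation}\label{eq:main}
\frac{\ell}{2}\;\leq\;\max_{0\leq\rho<n}D(\rho)\;\leq\; C\lambda^2\,\ell\ln(2\ell)
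\end{equation}
with an absolute constant $C$. For $q>\ell$, the usual setting of linearized Reed--Solomon codes, we have $\lambda=1$ and the assumption reads $m\geq3\eta$. To our knowledge, no earlier bound for all radii is both polynomial in $\ell$ and independent of the block size.

The main construction starts from the lifting in \cite{OLW}, but uses an extension degree that is too small to cover the space. Such a code covers only a small set, although with little overlap, and we take a union of many of them. A second MSRD code arranges them in families. To decide that a family covers a word, it then suffices to know one subspace per block, inside a space whose dimension is bounded in terms of $\ell$. A random choice of families therefore loses no factor that depends on $\eta$ or $m$.

Section \ref{sec:pre} fixes the notation and collects counting lemmas. Section \ref{sec:lift} describes the two liftings. Section \ref{sec:bounds} proves the lower and the upper bounds, which are combined in Theorem \ref{thm:main}. Section \ref{sec:conclusion} lists what remains open.

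\section{Preliminaries}\label{sec:pre}
Throughout, $q$ is a prime power, $\ell\geq1$, $m\geq\eta\geq1$ and $n=\ell\eta$. We keep the notation $\lambda=\lfloor\log_q\ell\rfloor+1$, so $\lambda$ is the least integer with $q^\lambda>\ell$. For a radius $0\leq\rho<n$ we always write $t=n-\rho$.

Let $\varphi(k)=\prod_{i=1}^k(1-q^{-i})$. The number of $j$-dimensional subspaces of $\Fq^k$ is
\begin{equation}\label{eq:gauss}
\gb{k}{j}=q^{j(k-j)}\frac{\varphi(k)}{\varphi(j)\varphi(k-j)}.
\end{equation}
We have $\varphi(j)\leq\varphi(k)/\varphi(k-j)\leq1$, and $1-y\geq4^{-y}$ for $0\leq y\leq 1/2$. Hence
\begin{equation}\label{eq:gaussbound}
q^{j(k-j)}\leq\gb{k}{j}\leq 4^{2/q}q^{j(k-j)}\leq4q^{j(k-j)}.
\end{equation}

\subsection{Sum-Rank Metric}
After choosing a basis of $\Fqm$ over $\Fq$, we identify a word $\x\in\Fqm^n$ with a tuple $(X_1,\dots,X_\ell)$ of $m\times\eta$ matrices, viewed as linear maps $\Fq^\eta\to\Fq^m$. The weight of $\x$ is $\sum_i\rk X_i$, and the distance of two words is the weight of their difference. The number of words of weight at most $\rho$ is $\VolB(\rho)$.

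\begin{definition}
A \emph{frame} is a tuple $U=(U_1,\dots,U_\ell)$ of subspaces of $\Fq^\eta$. Its dimension is $\sum_i\dim U_i$, and $W_j$ is the number of frames of dimension $j$. Two words \emph{agree on $U$} if their $i$-th blocks have the same restriction to $U_i$ for every $i$.
\end{definition}

Two words are at distance at most $\rho$ exactly when they agree on some frame of dimension $t$.

\begin{lemma}\label{lem:vol}
We have $(1-\ell q^{\eta-m})\,W_t\,q^{m\rho}\leq\VolB(\rho)\leq W_t\,q^{m\rho}$.
\end{lemma}
\begin{proof}
Exactly $q^{m\rho}$ words vanish on a given frame $U$ of dimension $t$. This gives the upper bound. For a uniformly random such word, each vector outside $U_i$ lies in $\ker X_i$ with probability $q^{-m}$. So with probability at least $1-\ell q^{\eta-m}$ we have $\ker X_i=U_i$ for all $i$. These words are distinct for distinct $U$.
\end{proof}

A \emph{profile} is a tuple $(\rho_1,\dots,\rho_\ell)$ of integers in $[0,\eta]$ with sum $\rho$. Its \emph{mass} is $\prod_i\gb{\eta}{\rho_i}$. Putting $\rho_i=\eta-\dim U_i$ shows that the total mass of all profiles is $W_t$. Most of it lies on nearly constant profiles.

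\begin{lemma}\label{lem:window}
Let $h\geq1$ be an integer. The profiles with $\max_i\rho_i-\min_i\rho_i\leq h$ have total mass at least $(1-\ell^2q^{-2h})W_t$.
\end{lemma}
\begin{proof}
The ratio $R(x)=\gb{\eta}{x+1}/\gb{\eta}{x}=(q^{\eta-x}-1)/(q^{x+1}-1)$ satisfies $R(x)\geq q^2R(x+1)$. Fix $i\neq i'$ and consider the profiles with $\rho_i-\rho_{i'}>h$. Decreasing $\rho_i$ by one and increasing $\rho_{i'}$ by one is injective. It multiplies the mass by $R(\rho_{i'})/R(\rho_i-1)\geq q^{2h}$. So these profiles have mass at most $q^{-2h}W_t$. Now sum over $(i,i')$.
\end{proof}

We also need the standard distribution of the intersection of two subspaces.

\begin{lemma}\label{lem:meet}
Fix a subspace $S\subseteq\Fq^r$ of dimension $\beta$, and let $A\subseteq\Fq^r$ be a uniformly random subspace of dimension $\alpha$. If $0\leq j\leq\min\{\alpha,\beta\}$ and $c=r-\alpha-\beta+j\geq0$, then
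\[
\Pr[\dim(A\cap S)=j]=q^{-jc}\,
\frac{\varphi(\beta)\varphi(r-\beta)\varphi(\alpha)\varphi(r-\alpha)}
{\varphi(j)\varphi(\beta-j)\varphi(\alpha-j)\varphi(c)\varphi(r)}\geq\frac14q^{-jc}.
\]
\end{lemma}
\begin{proof}
Choose $A\cap S$, then the image of $A$ in $\Fq^r/S$, and then a lift of that image. This gives
$q^{(\alpha-j)(\beta-j)}\gb{\beta}{j}\gb{r-\beta}{\alpha-j}$ subspaces. Divide by $\gb{r}{\alpha}$ and apply \eqref{eq:gauss} and \eqref{eq:gaussbound}.
\end{proof}

\subsection{Covering Property}
\begin{definition}
A code $\Code\subseteq\Fqm^n$ \emph{covers} a word if some codeword is within distance $\rho$ of it. The least cardinality of a code, linear or not, that covers all words is $\Ksr(\Fqm^n,\rho)$. The \emph{covering density} is
\[
D(\rho)=\Ksr(\Fqm^n,\rho)\,\VolB(\rho)/q^{mn}.
\]
\end{definition}

The sphere covering bound \cite[Theorem 3]{OLW} says that $D(\rho)\geq1$. Lemma \ref{lem:vol} gives
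\begin{equation}\label{eq:dens}
D(\rho)\leq\Ksr(\Fqm^n,\rho)\,W_t\,q^{-mt}.
\end{equation}
We use the covering theorem of \cite{Stein,Lovasz} in the following form.

\begin{lemma}\label{lem:random}
Suppose a random subset of an $N$-element set contains each element with probability at least $p>0$. Then at most $(1+\ln N)/p$ of its possible values suffice to cover the set.
\end{lemma}
\begin{proof}
After $T=\lfloor(\ln N)/p\rfloor+1$ independent draws, the expected number of uncovered elements is at most $N\exp(-pT)<1$.
\end{proof}

\section{Covering Properties of Lifted MSRD Codes}\label{sec:lift}
We rely on linearized Reed--Solomon codes \cite{MP}; see also \cite{survey}. Let $q_0>\ell$ be a prime power, $\nu_0\geq w\geq1$ and $1\leq d\leq\ell w$. Then there is an $\mathbb F_{q_0^{\nu_0}}$-linear code of dimension $d$, with $\ell$ blocks of length $w$, whose minimum sum-rank distance over $\mathbb F_{q_0}$ is $\ell w-d+1$. For one block these are the Gabidulin codes \cite{Gab}, which are nested as $d$ grows.

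\begin{lemma}\label{lem:interp}
Let $w\geq1$ and $0\leq d\leq\ell w$. Let $\nu$ be zero, or a multiple of $\lambda$ with $\nu\geq\lambda w$. There is a set of $q^{\nu d}$ tuples $(B_1,\dots,B_\ell)$ of linear maps $\Fq^w\to\Fq^\nu$ with the following property. For all subspaces $Y_i\subseteq\Fq^w$ with $\sum_i\dim Y_i=d$ and all linear maps $f_i:Y_i\to\Fq^\nu$, some tuple satisfies $B_i|_{Y_i}=f_i$ for every $i$.
\end{lemma}
\begin{proof}
If $\nu d=0$, take the zero tuple. Otherwise take the code above with $q_0=q^\lambda$ and $\nu_0=\nu/\lambda$. The rank of a block over $\Fq$ is at least its rank over $\mathbb F_{q_0}$. So every nonzero codeword has weight more than $\ell w-d$ over $\Fq$, and cannot vanish on all $Y_i$. Restriction to $(Y_i)_i$ is thus an injection between two sets of size $q^{\nu d}$, hence a bijection.
\end{proof}

For a space $P\subseteq\Fq^m$ of row vectors, let $P^\perp$ be the space of column vectors that it annihilates. The next lemma is the lifting of \cite[Proposition 10]{GY08} and \cite[Theorem 8]{OLW}. We omit their condition $s\ell\leq\rho$ and record which words are still covered.

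\begin{lemma}\label{lem:lift}
Let $P_1,\dots,P_\ell\subseteq\Fq^m$ have dimension $s$, where $m-s$ is a multiple of $\lambda$ and $m-s\geq\lambda\eta$. There is a code of cardinality $q^{(m-s)t}$ that covers every word $\x$ with
$\sum_i\dim X_i^{-1}(P_i^\perp)\geq t$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:interp} with $(w,\nu,d)=(\eta,m-s,t)$, and identify the target space of block $i$ with $P_i^\perp$. Given $\x$, choose a frame $U$ of dimension $t$ with $X_i(U_i)\subseteq P_i^\perp$. Some codeword agrees with $\x$ on $U$.
\end{proof}

We now choose the spaces $P_i$ with a second MSRD code. They will be built from graphs of its codewords, as in the construction of subspace codes from rank metric codes \cite{SKK}. Let $a_0,\sigma,g,u$ be integers with $0\leq a_0\leq\eta$, $1\leq\sigma\leq g$ and $0\leq u\leq\eta-a_0$. Put
\begin{equation}\label{eq:params}
k=\eta-a_0,\qquad s=a_0+\sigma,\qquad r=g+k-u,\qquad J=\ell s-\rho.
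\end{equation}
We call these parameters \emph{admissible} if
\begin{itemize}
\item[(i)] $m\geq\eta+g$, and $m-s$ is a multiple of $\lambda$ with $m-s\geq\lambda\eta$;
\item[(ii)] $u=0$, or $u$ is a multiple of $\lambda$ with $u\geq\lambda\sigma$;
\item[(iii)] $0\leq J\leq\ell\sigma$.
\end{itemize}

\begin{definition}
A \emph{state} is a subspace $S\subseteq\Fq^r$ of dimension at most $g$. A \emph{type} is a subspace $A\subseteq\Fq^r$ of dimension at most $\sigma$. Their \emph{score} is
\[
L(A,S)=\dim(A\cap S)+\min\{\sigma-\dim A,\;g-\dim S\}.
\]
\end{definition}

\begin{lemma}\label{lem:second}
For admissible parameters, one can assign a state $S(X)$ to every $X\in\Fq^{m\times\eta}$ so that the following holds. For all types $A_1,\dots,A_\ell$ there is a code of cardinality at most $q^{uJ+(m-s)t}$ that covers every word $\x$ with
\begin{equation}\label{eq:score}
\sum_{i=1}^\ell L(A_i,S(X_i))\geq J.
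\end{equation}
\end{lemma}
\begin{proof}
\emph{The states.} Given $X$, choose a $k$-dimensional subspace $V\subseteq\Fq^\eta$ on which the first $a_0$ rows of $X$ vanish. Let $X'$ consist of the next $k+g=r+u$ rows, which exist by (i). The row vectors $z\in\Fq^{r+u}$ with $zX'|_V=0$ form a space of dimension at least $g$. Choose a $g$-dimensional subspace $N$ of it. Let $S(X)$ be the image of $N$ under the projection $\Fq^r\times\Fq^u\to\Fq^r$. Then
\[
\dim\bigl(N\cap(\{0\}\times\Fq^u)\bigr)=g-\dim S(X).
\]

\emph{The code.} Fix linear surjections $\pi_i:\Fq^\sigma\to A_i$. Take the $q^{uJ}$ tuples $(B_i)_i$ given by Lemma \ref{lem:interp} with $(w,\nu,d)=(\sigma,u,J)$. For each tuple, choose $\sigma$-dimensional spaces $T_i\subseteq\Fq^{r+u}$ with
\[
T_i\supseteq\{(\pi_iy,B_iy):y\in\Fq^\sigma\},
\]
and put $P_i=\Fq^{a_0}\times T_i\times\{0\}\subseteq\Fq^m$. Each $P_i$ has dimension $s$. Our code is the union, over all tuples, of the codes that Lemma \ref{lem:lift} gives for $(P_i)_i$. Its cardinality is at most $q^{uJ+(m-s)t}$.

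\emph{The covering.} Let $\x$ satisfy \eqref{eq:score}, and let $V_i,N_i,S_i$ be the spaces attached to $X_i$. Choose $Y_i'\subseteq\ker\pi_i$ of dimension $\min\{\sigma-\dim A_i,g-\dim S_i\}$, and map it injectively into $N_i\cap(\{0\}\times\Fq^u)$. Choose also $Y_i''\subseteq\Fq^\sigma$ that $\pi_i$ maps isomorphically onto $A_i\cap S_i$, and lift this map to $N_i$. Together these give an injective linear map
\[
Y_i=Y_i'\oplus Y_i''\longrightarrow N_i,\qquad y\longmapsto(\pi_iy,f_iy),
\]
where $\dim Y_i=L(A_i,S_i)$. Shrink the $Y_i$ until their dimensions add up to $J$. Some tuple $(B_i)_i$ extends $(f_i)_i$, and for this tuple $\dim(T_i\cap N_i)\geq\dim Y_i$.

For $v\in V_i$, we have $X_iv\in P_i^\perp$ exactly when $zX_i'v=0$ for all $z\in T_i$. This equation is automatic for $z\in N_i$. So there are at most $\sigma-\dim Y_i$ independent conditions on $v$, and
\[
\sum_i\dim X_i^{-1}(P_i^\perp)\geq\ell(k-\sigma)+J=t.
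\]
By Lemma \ref{lem:lift}, the word $\x$ is covered.
\end{proof}

\section{Bounds for the Sphere Covering Problem}\label{sec:bounds}
\subsection{Lower Bounds}
We build an uncovered word one column at a time. Coordinate-by-coordinate strategies were used for large Hamming radii in \cite{HHS}. The case $t=1$ below is an analogue of the Bose--Burton theorem \cite{BB}.

\begin{theorem}\label{thm:lower}
For $1\leq t\leq n$, with the convention $0^0=1$,
\[
\Ksr(\Fqm^n,n-t)\geq\frac1t\Bigl(1-\frac1t\Bigr)^{t-1}\frac{q^{mt-\eta+1}}{W_{t-1}}.
\]
If $m\geq2\eta-1$, then $\Ksr(\Fqm^n,n-1)=q^{m-\eta+1}$ for every $\ell$.
\end{theorem}
\begin{proof}
Let $\Code$ cover all words with radius $n-t$. We choose the $n$ columns of a word $\x$ in order. At any time, each $X_i$ is defined on the span of the unit vectors whose columns have been chosen, and we consider only frames inside these spans. A \emph{match} is a pair $(\cw,U)$, where $\cw\in\Code$ agrees with $\x$ on the frame $U$ of dimension $t-1$. A value of the next column is \emph{forbidden} if it makes some codeword agree with $\x$ on a frame of dimension $t$.

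Suppose that no forbidden value has been used, and that column $j$ of block $i$ is next. A new frame of dimension $t$ arises from an old frame of dimension $t-1$ by adjoining, in block $i$, a vector $e_j+v$ with $v\in\langle e_1,\dots,e_{j-1}\rangle$. Agreement with a given codeword on $e_j+v$ determines the new column. So each match forbids at most $q^{\eta-1}$ values.

Before each step, stop if there are at least $M=q^{m-\eta+1}/t$ matches. Otherwise more than $(1-1/t)q^m$ values are allowed, and we choose one of them uniformly. If all $n$ columns were chosen, then $\x$ would be uncovered. So the process always stops with at least $M$ matches.

For $t=1$ there are exactly $|\Code|$ matches, which proves the bound. Let $t\geq2$ and fix $(\cw,U)$. In each $U_i$ take a basis whose vectors have distinct last nonzero positions. If $(\cw,U)$ becomes a match, then each of these $t-1$ columns has taken one value prescribed by $\cw$ and the earlier columns. This has probability at most $((1-1/t)q^m)^{-(t-1)}$. Taking expectations gives
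\[
M\leq|\Code|\,W_{t-1}\bigl((1-1/t)q^m\bigr)^{-(t-1)},
\]
which is the stated bound.

For the equality, apply Lemma \ref{lem:lift} to a single block, with $s=\eta-1$ and $t=1$. Since $X^{-1}(P^\perp)\neq\{0\}$ for every $X$, this gives the code of \cite{GY08}, with $q^{m-\eta+1}$ matrices and radius $\eta-1$. Append $\ell-1$ zero blocks to its codewords.
\end{proof}

For $\ell=1$, the equality settles eight open entries of \cite[Table I]{GY09}. For example, for $q=2$, $m=7$, $n=4$ and $\rho=3$ the range listed there is $10$--$16$, and the value is $16$.

\subsection{Upper Bounds}
We first treat small fields. Let $h$ be the least integer with $q^h\geq64\ell$, so that $\lambda\leq h\leq\lambda+6$. Assume that
\begin{equation}\label{eq:tall}
m\geq(\lambda+1)\eta+6h.
\end{equation}
Put $a=\lfloor\rho/\ell\rfloor$, and choose the parameters of Section \ref{sec:lift} as follows.
\begin{itemize}
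\item Let $a_0=\max\{0,a-2h\}$, so $k=\eta-a_0$.
\item Let $\sigma\in[4h,4h+\lambda-1]$ be the integer for which $\lambda$ divides $m-a_0-\sigma$, and let $g=\sigma+h$.
\item If $k\geq(\lambda+1)\sigma+h$, let $u$ be the largest multiple of $\lambda$ with $u\leq k-\sigma-h$. Otherwise let $u=0$.
\end{itemize}
These parameters are admissible. Condition (i) follows from $\sigma\leq5h$, $g\leq6h$ and \eqref{eq:tall}. Condition (ii) holds by the choice of $u$. Condition (iii) follows from $a_0\leq a$ and $s\geq a+2h$. In both cases $k-u\leq(\lambda+1)\sigma+h$, so
\begin{equation}\label{eq:small}
g\leq6h,\qquad r\leq(5\lambda+12)h\leq17\lambda h.
\end{equation}
Thus the number of states is bounded independently of $m$, $\eta$ and $\rho$.

Put $b=r-g-\sigma=k-u-\sigma$. If $u>0$, then $b\geq h$. Let
\[
I=\{s-x:\ x\in\mathbb Z,\ 0\leq x\leq\eta,\ |x-a|\leq h\}.
\]
For $j=s-x\in I$, the choices above give:
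\begin{itemize}
\item[(a)] $h\leq j\leq\sigma$, and hence $g-j\geq h$;
\item[(b)] $\sigma-j=x-a_0$, which equals $x$ or is at least $h$;
\item[(c)] $b+j=\eta-x-u$, which equals $\eta-x$ or is at least $h$.
\end{itemize}
For such $j$ define
\begin{equation}\label{eq:pj}
p_j=\gb{\eta}{x}q^{uj-s(\eta-x)}=q^{-j(b+j)}\frac{\varphi(\eta)}{\varphi(x)\varphi(\eta-x)}.
\end{equation}
The second equality follows from \eqref{eq:gauss} and (c). To match the sphere covering bound, a random type should have score $j$ with probability about $p_j$. The next lemma achieves this for every state. The relative loss is $O(1/\ell)$, so it stays bounded over all $\ell$ blocks.

\begin{lemma}\label{lem:types}
For these parameters there is a random type $A$ such that, for every state $S$ and every $j\in I$,
\[
\Pr[L(A,S)\geq j]\geq\theta\sum_{j'\in I,\;j'\geq j}p_{j'},\qquad\text{where }\theta=1-\frac{9}{16\ell}.
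\]
\end{lemma}
\begin{proof}
First choose $d\in\{0,\dots,\sigma\}$, and then choose $A$ uniformly of dimension $\sigma-d$. If $u=0$, take $d=0$. If $u>0$, give each $d\geq1$ the probability $32q^{-d(b+d)}$, and give the rest to $d=0$. The probabilities for $d\geq1$ add up to at most $64q^{-b-1}\leq32q^{-h}\leq1/(2\ell)$.

Let $\delta=g-\dim S$. If $u=0$, the projection in Lemma \ref{lem:second} is the identity, so every $S(X)$ has $\delta=0$. A state with $\delta>0$ then never occurs, and in this case we use the word ``state'' only for subspaces of dimension $g$.

\emph{Case $\delta=0$.} Let $j=s-x\in I$. By (a) and (c), Lemma \ref{lem:meet} applies with $\alpha=\sigma$, $\beta=g$ and $c=b+j$. It gives
\[
\frac{\Pr[L(A,S)=j\mid d=0]}{p_j}=
\frac{\varphi(g)}{\varphi(g-j)}\cdot\frac{\varphi(\sigma)}{\varphi(j)}\cdot
\frac{\varphi(x)}{\varphi(\sigma-j)}\cdot\frac{\varphi(\eta-x)}{\varphi(b+j)}\cdot
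\frac{\varphi(r-g)}{\varphi(\eta)}\cdot\frac{\varphi(r-\sigma)}{\varphi(r)}.
\]
The last two factors are at least $1$, because $\varphi$ is decreasing and $r-g\leq\eta$. By (a)--(c), each of the first four has the form $\varphi(y)/\varphi(z)$ with $y=z$ or $y\geq z\geq h$. Each is therefore at least $1-\sum_{i>h}q^{-i}\geq1-q^{-h}$. Hence
\[
\Pr[L(A,S)=j]\geq\Bigl(1-\frac1{2\ell}\Bigr)\Bigl(1-\frac1{64\ell}\Bigr)^4p_j\geq\theta p_j
\]
for all $j\in I$. Summing gives the claim.

\emph{Case $\delta\geq1$.} Here $u>0$, so $b\geq h$. By \eqref{eq:gaussbound} and \eqref{eq:pj},
\[
\sum_{j'\in I,\;j'\geq j}p_{j'}\leq4\sum_{j'\geq j}q^{-j'(b+j')}\leq8q^{-j(b+j)}.
\]
If $\delta\geq j$, every type with $d=j$ has score at least $j$, and these types have probability $32q^{-j(b+j)}$. If $\delta<j$, the score is $j$ whenever $d=\delta$ and $\dim(A\cap S)=j-\delta$. Apply Lemma \ref{lem:meet} with $\alpha=\sigma-\delta$, $\beta=g-\delta$ and $c=b+j+\delta$. This event has probability at least
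\[
32q^{-\delta(b+\delta)}\cdot\tfrac14q^{-(j-\delta)(b+j+\delta)}=8q^{-j(b+j)}.\qedhere
\]
\end{proof}

As noted in the proof, for $u=0$ Lemma \ref{lem:types} is claimed only for states of dimension $g$. In all cases it applies to every state of the form $S(X)$, which is all that we use.

\begin{theorem}\label{thm:small}
If \eqref{eq:tall} holds, then $D(\rho)\leq260\,\ell\lambda h^2\ln q$ for all $0\leq\rho<n$.
\end{theorem}
\begin{proof}
Draw $A_1,\dots,A_\ell$ independently as in Lemma \ref{lem:types}. Fix a word $\x$ and write $S_i=S(X_i)$. Let $L_1',\dots,L_\ell'$ be independent variables that take each value $j\in I$ with probability $\theta p_j$, and the value $-\infty$ otherwise. By Lemma \ref{lem:types}, these variables are well defined and $L(A_i,S_i)$ stochastically dominates $L_i'$. So \eqref{eq:score} has probability at least $\Pr[\sum_iL_i'=J]$.

Consider a profile with $\max_i\rho_i-\min_i\rho_i\leq h$. Since $\min_i\rho_i\leq a\leq\max_i\rho_i$, all numbers $j_i=s-\rho_i$ lie in $I$, and their sum is $J$. By \eqref{eq:pj}, the product $\prod_ip_{j_i}$ is $q^{uJ-st}$ times the mass of the profile. Since $\theta^\ell\geq7/16$, Lemma \ref{lem:window} shows that \eqref{eq:score} has probability at least
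\[
\theta^\ell(1-\ell^2q^{-2h})\,W_t\,q^{uJ-st}\geq\tfrac25W_t\,q^{uJ-st}=:p.
\]

There are at most $q^{\ell gr}$ tuples of states. By Lemma \ref{lem:random}, there are at most $(1+\ell gr\ln q)/p$ tuples of types such that every word satisfies \eqref{eq:score} for one of them. The union of their codes from Lemma \ref{lem:second} covers all words. Therefore
\[
\Ksr(\Fqm^n,\rho)\leq\frac{1+\ell gr\ln q}{p}\,q^{uJ+(m-s)t}=\frac52(1+\ell gr\ln q)\frac{q^{mt}}{W_t}.
\]
By \eqref{eq:small} we have $gr\leq102\lambda h^2$, and \eqref{eq:dens} finishes the proof.
\end{proof}

The factor $\ln q$ is harmful when $q$ is much larger than $\ell$. In that range two consecutive ranks carry most of the mass, and we can use a Hamming metric code to select them. Its alphabet is enlarged with a Reed--Solomon code, following Blokhuis and Lam \cite{BL}.

\begin{theorem}\label{thm:large}
If $q\geq2\ell$ and $m\geq2\eta$, then $D(\rho)\leq22(1+\ell\ln4\ell)$ for all $0\leq\rho<n$.
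\end{theorem}
\begin{proof}
Write $\rho=a\ell+c$ with $0\leq c<\ell$. Put $\tau=\eta-a\geq1$ and $\nu=m-a-1\geq\eta$.

\emph{One block.} For each one-dimensional subspace $T\subseteq\Fq^{\tau+1}$, let $P=\Fq^a\times T\times\{0\}\subseteq\Fq^m$. Realize nested Gabidulin codes $G_{\tau-1}\subseteq G_\tau$, of dimensions $\tau-1$ and $\tau$ over $\mathbb F_{q^\nu}$, as sets of maps $\Fq^\eta\to P^\perp$. Taking all $T$ and all cosets of $G_{\tau-1}$ in $G_\tau$ gives a list of
\[
Q=q^\nu\,\frac{q^{\tau+1}-1}{q-1}
\]
codes, each of cardinality $q^{\nu(\tau-1)}$. As in Lemma \ref{lem:interp}, a coset of $G_d$ extends every linear map from a $d$-dimensional subspace into $P^\perp$.

Let $X$ be any matrix. Since $\dim X^{-1}(P^\perp)\geq\tau-1$, it is within distance $a+1$ of every code in the list. Now take a $\tau$-dimensional space $V$ on which the first $a$ rows of $X$ vanish. The next $\tau+1$ rows are dependent on $V$, so $X(V)\subseteq P^\perp$ for some $T$. Hence $X$ is within distance $a$ of at least one code in the list.

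Consequently, any code $H\subseteq\{1,\dots,Q\}^\ell$ of Hamming covering radius at most $c$ yields a sum-rank covering code of radius $a\ell+c$. We replace each word of $H$ by the product of the $\ell$ codes that it names.

\emph{The code $H$.} We have $Q\geq q^2\geq4\ell^2$. Choose a power of two $z$ with $2\ell\leq Q/z<4\ell$, so that $z>\ell$. Put $B=\lceil Q/z\rceil$, and embed the alphabet in $\{1,\dots,B\}\times\mathbb F_z$. Lemma \ref{lem:random}, applied to a random Hamming ball, gives a code of radius $c$ over $\{1,\dots,B\}$ with at most
\[
(1+\ell\ln B)\frac{B^\ell}{\binom{\ell}{c}(B-1)^c}
\]
words. Pair each of them with each word of an $[\ell,\ell-c]$ Reed--Solomon code over $\mathbb F_z$. The result has radius at most $c$, because the second components can be interpolated on any $\ell-c$ positions. Replace symbols outside the original alphabet arbitrarily.

We have $2\ell\leq B\leq4\ell$, $Bz\leq(1+\frac1{2\ell})Q$ and $Q\leq q^{\nu+\tau}(1-\frac1{2\ell})^{-1}$. Since $(1-\frac1{2\ell})^{-\ell}\leq2$, it follows that
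\[
|H|\leq4(1+\ell\ln4\ell)\,q^{(\nu+\tau)(\ell-c)}\Big/\binom{\ell}{c}.
\]

\emph{The density.} Let $(\rho_i)_i$ have $c$ entries equal to $a+1$ and $\ell-c$ entries equal to $a$. Put $E=\sum_i\rho_i(\eta-\rho_i)$. Then
\[
\ell\nu(\tau-1)+(\nu+\tau)(\ell-c)=c\nu(\tau-1)+(\ell-c)(\nu+1)\tau=mt-E.
\]
So our code has at most $4(1+\ell\ln4\ell)\,q^{mt-E}/\binom{\ell}{c}$ words. By Lemma \ref{lem:window}, applied with the value $1$ in place of $h$, the $\binom{\ell}{c}$ permutations of this profile carry at least $3/4$ of the mass. By \eqref{eq:gaussbound}, each has mass at most $4^{2\ell/q}q^E\leq4q^E$. Thus $W_t\leq\frac{16}{3}\binom{\ell}{c}q^E$, and \eqref{eq:dens} gives the claim.
\end{proof}

We can now prove \eqref{eq:main}.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power, let $\ell,\eta\geq1$, and let $m\geq(\lambda+2)\eta$, where $\lambda=\lfloor\log_q\ell\rfloor+1$. For every $0\leq\rho<n$,
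\[
\frac{q^{mn}}{\VolB(\rho)}\leq\Ksr(\Fqm^n,\rho)\leq C\lambda^2\,\ell\ln(2\ell)\,\frac{q^{mn}}{\VolB(\rho)},
\]
where one can take $C=13000$. Moreover $D(n-1)\geq\ell/2$, and $D(n-t)\geq(\ell-t+1)/(6t^2)$ for $1\leq t\leq\ell$.
\end{theorem}
\begin{proof}
The first inequality is the sphere covering bound. For $q\geq2\ell$, the second follows from Theorem \ref{thm:large}.

Let $q<2\ell$. If \eqref{eq:tall} holds, Theorem \ref{thm:small} gives $D(\rho)\leq260\,\ell\lambda h^2\ln q$. If it fails, then $\eta<6h$ and $m<6(\lambda+2)h\leq18\lambda h$. In this case Lemma \ref{lem:random}, applied to a random ball, gives
\[
D(\rho)\leq1+\ell\eta m\ln q\leq110\,\ell\lambda h^2\ln q.
\]
Finally, $h\leq7\lambda$ and $q^h<64\ell q<(2\ell)^7$. So $\lambda h^2\ln q\leq49\lambda^2\ln(2\ell)$, which proves the upper bound.

For the lower bounds, note that $m-\eta\geq\lambda+1$, so $\ell q^{\eta-m}\leq1/2$. Lemma \ref{lem:vol} and Theorem \ref{thm:lower} give
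\[
D(n-t)\geq\frac1{2t}\Bigl(1-\frac1t\Bigr)^{t-1}\frac{W_t}{q^{\eta-1}W_{t-1}}.
\]
A frame of dimension $t-1$ has at least $\ell-t+1$ zero components. Each can be replaced by a one-dimensional subspace in at least $q^{\eta-1}$ ways. A frame of dimension $t$ arises in this way at most $t$ times. Hence $tW_t\geq(\ell-t+1)q^{\eta-1}W_{t-1}$. The factor $(1-1/t)^{t-1}$ is $1$ for $t=1$ and is always at least $1/3$, which gives both claims.
\end{proof}

For comparison, take $\rho=a\ell+c$ and $E$ as in the proof of Theorem \ref{thm:large}. Then $W_t\geq\binom{\ell}{c}q^E$ and $E\geq at$. Under the assumption of Theorem \ref{thm:main}, a single lifted code with $q^{(m-a)t}$ words therefore has density at least $\frac12\binom{\ell}{c}$. For $c=\lfloor\ell/2\rfloor$, Theorem \ref{thm:main} improves on it by a factor exponential in $\ell$.

\section{Conclusions and Future Work}\label{sec:conclusion}
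For $m\geq(\lfloor\log_q\ell\rfloor+3)\eta$, we have determined $\Ksr(\Fqm^n,\rho)$ at every radius up to a factor $O(\ell\log^32\ell)$. No bound that holds for all radii can come closer to the sphere covering bound than a factor $\ell/2$. In this range, the worst-case density thus passes from a constant in the rank metric to roughly $n$ in the Hamming metric, almost in proportion to the number of blocks.

Three questions remain. First, we do not know whether the logarithmic factors are needed. Second, our lower bounds concern radii close to $n$, and the density may be much smaller at other radii. Third, our proof does not cover square or nearly square blocks. The factor $\lambda$ in the assumption comes from the extension degree of the MSRD codes that we use. Some assumption on the shape may well be necessary. For $\ell=1$, $m=n$ and $\rho=n-1$, the value $n(q-1)+1$ has been proposed for the minimum cardinality (see \cite{DS}), and this would make the density grow with $n$.

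\end{document}
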